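# When Is the Adjusted Effect Identifiable? A Complete Criterion for Any Set of Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjusted effect of Sun, Zheng and Weinstein is the reduction in a health disparity obtained by giving a mediator its distribution in the advantaged group. Their main theorem states that an admissible set for this effect can be identified without knowing the causal graph. It assumes that no mediator shares an unobserved confounder with the outcome, together with a faithfulness condition across exposure groups. We show that these hypotheses do not suffice for a binary exposure, and we replace the theorem by an equivalence that does not use the second one. For any set of mediators, the adjusted effect is identifiable if and only if there is no *pivotal pair*: a mediator and a neighbor whose unresolved order matters for the outcome. Given the partial ancestral graph, the criterion is decidable in polynomial time and comes with an identifying formula. It remains complete under any knowledge of which neighbors cause which mediators.

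## 1 Introduction

A policy against a health disparity acts on mediators such as income, employment or body mass, often on several at once. The causal graph over these variables is rarely known. This raises a question: *when do the data determine how much of the disparity the policy would remove?*

Sun, Zheng and Weinstein [1] address this question for one mediator. Their Theorem 5.2 asserts that an admissible set is identifiable under three assumptions: no unobserved confounder between any mediator and the outcome, ordinary faithfulness, and a distributional faithfulness condition taken from [2]. Covariates are classified with context variables when a condition called MAG-Equi holds. Otherwise they are classified by heterogeneity tests that search over subsets.

This leaves three gaps. The MAG-Equi condition is only sufficient. The heterogeneity step can fail with two exposure groups, as Example 4.1 shows. Finally, joint policies are evaluated in the experiments of [1] but are not covered by its theorem.

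**Our Contributions.** Theorem 5.1 gives a necessary and sufficient condition for identifying the adjusted effect of any set $X$ of mediators. It needs neither distributional faithfulness nor MAG-Equi. With $n$ observed variables, it can be checked from the partial ancestral graph in time $O(|X|n^4)$. For one mediator, it holds exactly when an admissible set is identifiable, and we construct such a set.

The criterion uses the absence of confounding for all mediators together. This can identify an effect that the same assumption on the target mediator alone leaves undetermined (Example 7.1).

**Organization.** Sections 2 and 3 cover related work and background. Section 4 defines the effects and gives the counterexample. Section 5 develops the criterion, Section 6 the algorithm, and Section 7 two examples. Section 8 concludes. Proofs are in Appendix A.

## 2 Related Work

Without assumptions on confounding, there are complete criteria for adjustment [3] and for general identification [4] in a partial ancestral graph. There are also complete rules for covariate selection [5, 6]. These methods must allow every hidden confounder that the independences permit. They therefore give no answer even for the complete graph on exposure, mediator and outcome. Methods based on several environments [2, 7] rely on assumptions about how mechanisms change.

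A second line of work lists the possible effects. With latent variables, Malinsky and Spirtes [8] and Wang et al. [9, 10] list the effects of one treatment that are obtainable by adjustment in some graph of the equivalence class. They enumerate graphs or vertex subsets, in at least exponential time in the worst case. Without latent variables, Perković [11] characterizes the identifiable joint effects, and Guo and Perković [12] list the possible ones without repetition. The latter ask whether their approach extends to latent variables. One obstacle is that complete orientation under general background knowledge is then NP-hard [13].

**In contrast**, we allow latent variables, joint interventions and background knowledge together, under the confounding assumption of [1]. Our necessity result also concerns the single number that measures the policy, rather than the whole interventional law.

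Several techniques are borrowed. Ordering a graph by deleting sinks is due to Dor and Tarsi [14]. Our notion of removability is related to the local orientation conditions of [9, 10] and the removable variables of [15]. Connecting equivalent graphs by elementary moves follows [16, 17], and branching on a shortest ambiguous path follows [12].

## 3 Preliminary

**Structural Causal Model (SCM).** An SCM has independent noise terms and a directed acyclic graph $G$ over observed variables $V$ and some latent variables. There is no selection bias. We put $n=|V|$, and $\mathrm{An}(v)$ denotes the observed ancestors of $v$, including $v$. A *cause* is a proper ancestor. A set is *ancestral* if it contains its observed ancestors. The *district* of $v$ in a set $A$ consists of the vertices joined to $v$ by bidirected paths inside $A$ in the latent projection of $G$.

**Maximal Ancestral Graph (MAG).** The MAG of $G$ has the same separations and ancestral relations on $V$ as $G$. Each of its bidirected edges comes from a bidirected path in the latent projection whose vertices are ancestors of the two ends [18].

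We call the MAGs Markov equivalent to it *members*. Their partial ancestral graph $\mathcal P$ shows the *invariant* marks, which all members share, and has circles elsewhere. A star stands for any mark.

A path is *possibly directed* (p.d.) if none of its edges has an arrowhead in $\mathcal P$ at its starting end. It is *uncovered* if its consecutive triples are unshielded. A *collider path* has only colliders in its interior. It is *definite* if its interior is nonempty and the arrowheads at interior vertices are invariant. Subsequences of a path always retain its endpoints.

We use the following known results.

- **(F1)** [19] Members share adjacencies and unshielded colliders. If a path is discriminating for a vertex in two members, that vertex is a collider on it in both or in neither. Here $(c,v_1,\dots,v_k,a,b)$, $k\ge1$, is discriminating for $a$ if $c,b$ are nonadjacent and every $v_i$ is a collider and a parent of $b$.
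- **(F2)** [20] Members have the same minimal collider paths. Hence a collider path between nonadjacent vertices of a member has a definite subsequence.
- **(F3)** [17, Lemma 1] Replacing $a\to b$ by $a\leftrightarrow b$ in a member gives a member under three conditions. There is no other directed path from $a$ to $b$. Parents of $a$ are parents of $b$, and spouses of $a$ are parents or spouses of $b$. No discriminating path for $a$ ends with $a,b$.
- **(F4)** [21] (a) If $\mathcal P$ has $a\ast\!\!\to b$ and an edge between $b$ and $c$ with a circle at $b$, then it has $a\ast\!\!\to c$. (b) Turning each $\circ\!\!\to$ into $\to$, and orienting the graph of $\circ\!\!-\!\!\circ$ edges acyclically without unshielded colliders, gives a member. (c) Every p.d. path has an uncovered p.d. subsequence.
- **(F5)** [18] Let $\mathcal N$ be the set of positive definite covariance matrices that satisfy the independences of the class. Every member parametrizes $\mathcal N$ through $V=\Lambda V+\varepsilon$. Here $\Lambda$ is supported on directed edges, and the off-diagonal part of $\Omega=\mathrm{Cov}(\varepsilon)$ on bidirected edges. No partial correlation vanishes on all of $\mathcal N$ unless a separation forces it to.
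- **(F6)** [22, 23] Order an ancestral set $A$ topologically, and write $\mathrm{pre}(v)$ for the predecessors of $v$. For a district $\Delta$ of $A$, put $Q_\Delta=\prod_{v\in\Delta}p(v\mid\mathrm{pre}(v))$. If no vertex of $X\subseteq A$ has a child in its own district, the density of $A\setminus X$ under $do(X)$ is $\prod_\Delta\int Q_\Delta\,d(\Delta\cap X)$.

By (F1), an uncovered p.d. path has no collider in any member.

## 4 Adjusted and Unadjusted Effect

**Problem Setup.** The exposure $R$ is binary, with $R=1$ for the advantaged group, and $Y$ is the outcome. A *mediator* is an observed interior vertex of a directed path from $R$ to $Y$. The analyst knows:

- a set $\mathcal C\ni R$ of *context variables*, which have no parents in $G$;
- a nonempty set $\mathbf M$ of mediators, not necessarily all of them;
- a possibly empty list $\mathcal K$ of statements "$w$ is a cause of $M$" or "$w$ is not a cause of $M$", where $M\in\mathbf M$ and $w$ is adjacent to $M$ in $\mathcal P$.

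The list $\mathcal K$ may come from time stamps, experts or heterogeneity tests.

For a nonempty $X\subseteq\mathbf M$, the policy replaces $X$ in the disadvantaged group by an independent draw from its joint law in the advantaged group. Following [1], the adjusted effect is

$$
\delta_X=\int \mathbb E[Y\mid do(\mathbf x),R=0]\,p(\mathbf x\mid R=1)\,d\mathbf x-\mathbb E[Y\mid R=0]. \tag{1}
$$

The unadjusted effect is the total disparity minus $\delta_X$, so the two are identifiable together.

**Example 4.1.** Consider two models. All noise terms are independent centered Gaussians, and $U_1,U_2$ are latent.

$$
\begin{array}{llll}
\text{I:} & O=U_1+U_2+\varepsilon_1, & M=R+U_1+\varepsilon_2, & Y=R+M+2U_2+\varepsilon_3,\\[2pt]
\text{II:} & O=\eta_1, & M=R+O/3+\eta_2, & Y=(7R+3M+4O)/5+\eta_3.
\end{array}
$$

In Model I the $U_i$ and $\varepsilon_i$ have variance $1$. In Model II the $\eta_i$ have variances $3$, $5/3$ and $17/5$. Both models give $(O,M,Y)\mid R\sim N(R\mu,S)$ with

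$$
\mu=(0,1,2)^\top,\qquad S=\begin{pmatrix}3&1&3\\1&2&2\\3&2&7\end{pmatrix}.
$$

Neither has a hidden common cause of $M$ and $Y$. The only observed independence is $R\perp O$, so the law is faithful to both graphs (Appendix A.5).

Assumption 5.3 of [1] asks that certain pairs of conditional laws be dependent as functions of $r$. Each conditional law it involves here changes with $r$, and any two nonconstant functions of a binary variable are dependent. Thus both models satisfy it. Yet $\delta_M=1$ in Model I and $\delta_M=3/5$ in Model II. The conclusion of [1, Theorem 5.2] therefore requires a further condition.

## 5 Identifiability

A set $B\subseteq V\setminus\{M,Y\}$ containing $R$ is *admissible* for $M$ if it contains no descendant of $M$ and blocks all back-door paths from $M$ to $Y$.

**Assumption 5.1 (No unobserved confounder).** For every mediator $M$, the observed causes of $M$ form an admissible set.

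**Assumption 5.2 (Faithfulness and positivity).** The law of $V$ has a positive density, and its conditional independences are exactly the d-separations of $G$ among observed variables.

**Proposition 5.1.** *The observed causes of a mediator $M$ are admissible if and only if the district of $M$ in $\mathrm{An}(Y)$ is contained in $\mathrm{An}(M)$. This holds if $M$ and $Y$ have no hidden common cause. If it fails, no set of causes of $M$ is admissible.*

*Remark.* The argument of [1] rests on the admissibility of a set $\underline{\mathbf B}_M$ of causes of $M$. Assumption 5.1 is thus implied by their no-confounder hypothesis and is necessary for that step. It permits hidden confounding among baseline covariates, as well as colliders like $O$ in Model I.

**Definition 5.1.** A graph is *compatible* if its MAG is a member, it agrees with the knowledge $(\mathcal C,\mathbf M,\mathcal K)$, and it satisfies Assumption 5.1. A quantity is *identifiable* if it has the same value in any two SCMs that have compatible graphs, satisfy Assumption 5.2, and induce the same law on $V$. Variables other than $R$ may be real-valued.

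We first describe the causal orders that the independences allow.

**Definition 5.2.** A vertex $b$ is *removable* from a set $U\ni b$ if:

- $\mathcal P$ has no edge $b\to a$ with $a\in U$; and
- the vertices of $U$ whose edge to $b$ has a circle at $b$ are pairwise adjacent.

A total order $\prec$ on $V$ is *valid* if each vertex is removable from the prefix that it ends. The vertex set of a prefix of a valid order is called *initial*. The graph $H_\prec$ has the adjacencies of $\mathcal P$, with an arrowhead at the later end of each edge. The earlier end has an arrowhead if it has one in $\mathcal P$, and a tail otherwise.

**Lemma 5.1.** *Every topological order of a member is valid. Conversely, $H_\prec$ is a member for every valid order. Initial sets are closed under intersection.*

Next we impose Assumption 5.1. Let $T$ be the set of variables other than $R$ that are marginally dependent on $R$. These are the proper descendants of $R$ in every compatible graph.

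**Definition 5.3.** A *schedule* is a prefix $\sigma$ of a valid order, with vertex set $A\supseteq\mathcal C\cup\mathbf M\cup\{Y\}$, that satisfies the following.

- **(S1)** It lists $R$, then the other context variables, then the rest of $A\setminus T$, and then $A\cap T$, ending with $Y$.
- **(S2)** No edge of $\mathcal P$ that lies inside $A$ and meets $T$ has an arrowhead at its earlier end.
- **(S3)** Each $M\in\mathbf M$ has a p.d. path to $Y$ whose other vertices are listed after $M$.
- **(S4)** For each pair $(w,M)$ in $\mathcal K$, it lists $w$ before $M$ exactly when $w$ is declared a cause of $M$.

A schedule need not list every variable. We attach to it the g-formula of Robins [24]:

$$
\Phi_\sigma(y\mid\mathbf x,r)=\int\prod_{v\in A\setminus(X\cup\{R\})}p(v\mid\mathrm{pre}_\sigma(v))\;d\big(A\setminus(X\cup\{R,Y\})\big). \tag{2}
$$

**Lemma 5.2.** *(a) For every compatible $G$, some schedule $\sigma$ respects the ancestral relations of $G$ and satisfies $p(y\mid do(\mathbf x),r)=\Phi_\sigma$ in all SCMs on $G$ with positive observed density. (b) For every schedule $\sigma$, this identity holds on some compatible graph $G_\sigma$.*

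It remains to decide when different schedules give the same answer. For $x\in X$, let $B_x$ be the set of vertices that every schedule lists before $x$.

**Definition 5.4.** A pair $(x,w)$ with $x\in X$ and $w\notin X\cup B_x$ is *pivotal* if:

1. $w$ is adjacent to $x$;
2. some schedule lists $w$ before $x$; and
3. some p.d. path from $w$ to $Y$ avoids $X\cup B_x$.

**Lemma 5.3.** *If there is no pivotal pair, all schedules give the same $\Phi_\sigma$ at every positive density that satisfies the independences of the class.*

**Lemma 5.4.** *If there is a pivotal pair, $\delta_X$ is not identifiable.*

**Theorem 5.1 (Main Theorem).** *Under Assumptions 5.1 and 5.2, the following are equivalent for every nonempty $X\subseteq\mathbf M$.*

1. *The adjusted effect $\delta_X$ is identifiable.*
2. *The interventional law $p(y\mid do(\mathbf x),r)$ is identifiable.*
3. *There is no pivotal pair.*

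*When they hold, $\delta_X$ is given by (1) and (2) with any schedule. For $X=\{M\}$, they hold exactly when some set is admissible in every compatible graph, and $B_M$ is then such a set. Given $\mathcal P$ and $T$, the criterion can be decided and the formula constructed in time $O(|X|n^4)$.*

*Remark.* The heterogeneity tests of [1] are meant to supply statements of the kind collected in $\mathcal K$. If they succeed for all neighbors of $M$, no pair is pivotal, and we recover an identifiable admissible set. The theorem also says exactly which partial results suffice.

*Remark.* We do not need $Y$ to be childless. Adding that assumption, as [1] does, leaves the theorem unchanged (Appendix A.3).

## 6 Estimation

Let $S_0$ consist of $\mathcal C$, $\mathbf M$, $Y$ and the vertices declared to be causes in $\mathcal K$. Let $A_0$ be the least initial set containing $S_0$. For $v\in U\subseteq A_0$, call $v$ *eligible* in $U$ if:

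- $v$ is removable from $U$;
- no other vertex of $U$ is required by (S1), (S2) or (S4) to follow $v$; and
- when $v\in\mathbf M$, it has a p.d. path to $Y$ whose other vertices lie in $A_0\setminus U$.

**Algorithm 1.** *Input:* $\mathcal P,T,\mathcal C,\mathbf M,\mathcal K,X$.

1. Starting from $V$, delete removable vertices outside $S_0$ while possible. The remaining set is $A_0$.
2. Starting from $U=A_0$, delete eligible vertices until $U$ is empty. Let $\sigma$ be the reverse order of deletion. If this gets stuck, no schedule exists.
3. For each $x\in X$, repeat Step 2, deleting $x$ only when nothing else is eligible. The predecessors of $x$ form $B_x$.
4. For each $x\in X$ and each neighbor $w$ with a p.d. path to $Y$ avoiding $X\cup B_x$, repeat Steps 1 and 2 with "$w$ is a cause of $x$" temporarily added. If a schedule is found, return $(x,w)$ as pivotal.
5. If no pivotal pair was found, return the formula (2) for $\sigma$.

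**Proposition 6.1.** *Algorithm 1 is correct. For each $x\in X$, Step 3 produces a schedule with $\mathrm{pre}(x)=B_x$.*

By Lemma 5.2, failure of the first run of Step 2 refutes the assumptions. When a formula is returned, one can estimate $\delta_X$ by fitting the factors of (2) in the group $R=0$ and drawing $X$ from the group $R=1$.

When a pivotal pair is returned, the remaining ambiguity can be described exactly.

**Corollary 6.1.** *One can list schedules $\sigma_1,\dots,\sigma_N$, with delay $O(|X|^2n^5)$, such that the interventional law of every compatible model is one of the $\Phi_{\sigma_i}$. At some observed law satisfying Assumption 5.2, these $N$ laws are distinct and each is attained by a compatible model.*

**Computational Complexity.** Removability is obstructed by single edges and by pairs of edges, which gives $O(n^3)$ obstructions in total. We keep a count for each vertex and discard each obstruction once. The path condition needs one graph search per deletion. Steps 1 and 2 therefore cost $O(n^3)$, and they are run $O(|X|n)$ times. The cost of learning $\mathcal P$ is separate.

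## 7 Examples

**Example 7.1 (One mediator helps to identify another).** Let $\mathcal C=\{R,C\}$ and $\mathbf M=\{M',M\}$. The directed edges are

$$
R\to M',M,Y,\qquad C\to O,M,Y,\qquad M'\to M,Y,\qquad M\to Y.
$$

Three separate latent variables join $O$ to $M'$, $M$ and $Y$. MAG-Equi fails for $O$ and $M$, because both context variables are adjacent to $M$ and $Y$.

Replacing the last two latent links by $O\to M$ and $O\to Y$ gives a Markov equivalent graph. There the causes of $M$ are still admissible, but one must adjust for $O$. So Assumption 5.1 for $M$ alone does not determine $\delta_M$.

However, $O\leftrightarrow M'$ is invariant, and (S2) excludes $O$ from every schedule. The only schedule is $(R,C,M',M,Y)$. Hence $\delta_M$, $\delta_{M'}$ and $\delta_{\{M,M'\}}$ are all identifiable.

**Example 7.2 (A joint effect can be easier).** The simulation of [1] has two roots, two adjacent mediators $M_1,M_2$, and all other forward edges. Treat both roots as context variables and take $\mathcal K=\emptyset$. There are two schedules, which differ in the order of the mediators. Neither $\delta_{M_1}$ nor $\delta_{M_2}$ is identifiable, whereas $\delta_{\{M_1,M_2\}}$ is.

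## 8 Conclusion

We have characterized when the adjusted effect of a set of unconfounded mediators is identifiable without knowing the graph. The result takes $\mathcal P$ as given and provides no finite-sample guarantee. As in [3, 4], necessity concerns all laws with the given independences. A particular law, a parametric model or further restrictions on latent variables may determine more.

## Appendix A. Theoretical Analysis

### A.1 Proof of Proposition 5.1

We work in the latent projection and put $Z=\mathrm{An}(M)\setminus\{M\}$. Suppose a bidirected path inside $\mathrm{An}(Y)$ leads from $M$ out of $\mathrm{An}(M)$. Stop it at its first vertex $d\notin\mathrm{An}(M)$, and append a directed path to $Y$, which avoids $\mathrm{An}(M)$. This gives

$$
M\leftrightarrow a_1\leftrightarrow\cdots\leftrightarrow a_k\leftrightarrow d\to\cdots\to Y,\qquad k\ge0,\quad a_i\in Z, \tag{3}
$$

where possibly $d=Y$. This back-door path is open given $Z$.

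Conversely, take a back-door path that is open given $Z$, and let $d$ be its first vertex outside $\mathrm{An}(M)$. The vertices between $M$ and $d$ lie in $Z$, so they are colliders. The path enters $d$ with an arrowhead. Since no descendant of $d$ lies in $Z$, the rest is directed to $Y$. The path therefore has the form (3).

The latent variable behind the last bidirected edge of (3) is a common cause of $M$ and $Y$. Finally, let $B\subseteq Z$. If $B$ blocks (3), take the last $a_i$ with no descendant in $B$. Replace the segment from $M$ to $a_i$ by a reversed directed path from $a_i$ to $M$. The new back-door path is open given $B$. ∎

### A.2 Valid orders

**Lemma A.1.** *Let $a\to b$ be an edge of a member $H$. Suppose that its tail is not invariant and that it is the only directed path from $a$ to $b$. Suppose also that each $c\ne b$ adjacent to $a$ but not to $b$ satisfies:*

- *(α) $H$ has the edge $a\to c$;*
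- *(β) every bidirected path from $c$ to $a$ with interior in $\mathrm{Pa}(b)$ has a definite subsequence.*

*Then replacing $a\to b$ by $a\leftrightarrow b$ gives a member.*

*Proof.* We check (F3). By (α), parents and spouses of $a$ are adjacent to $b$, and ancestrality gives the required orientations.

Suppose $(c,v_1,\dots,v_k,a,b)$ is discriminating. There is no second directed path from $a$ to $b$, so $v_k\leftrightarrow a$. If $c$ is adjacent to $a$, then $a\to c$, and the same reason gives $c\leftrightarrow v_1$. In that case (β) applies, and otherwise (F2) applies. Either way, we obtain a definite collider path $(c,q_1,\dots,q_l,a)$ with every $q_i\to b$ in $H$.

Now take any member. It has $q_1\to b$, because $(c,q_1,b)$ is an unshielded noncollider. Applying (F1) successively to the paths $(c,q_1,\dots,q_i,b)$ gives $q_i\to b$ for all $i$. One more application shows that $a$ is a noncollider on $(q_l,a,b)$. Thus $a$ is an ancestor of $b$ in every member, and the tail is invariant. This is a contradiction. ∎

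**Proof of Lemma 5.1.** In a topological order of a member, all edges from predecessors of $b$ point into $b$. Two nonadjacent such neighbors form an unshielded collider, whose arrowheads are invariant. So the order is valid.

Removability from a set implies removability from its subsets. Consequently, *re-sorting a prefix of one valid order according to another valid order preserves validity*. It follows that initial sets are closed under intersection, and that two nested initial sets are prefixes of a common valid order.

Now fix a valid order. Direct each $\circ\!\!-\!\!\circ$ edge forward and turn each $\circ\!\!\to$ into $\to$. Two earlier circle-edge neighbors of a vertex are adjacent, and by (F4a) their edge is a circle edge. By (F4b), the result is a member $L$. Let $<$ be a topological order of $L$, so that $H_<=L$.

Consider all valid orders $\prec$ that agree with $<$ on the ends of each circle edge. The fixed order is among them. We prove two claims by induction on the number of inversions relative to $<$.

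1. $H_\prec$ is a member.
2. Let $U$ be a prefix. A bidirected path of $H_\prec$ with nonempty interior in $U$ and both ends outside $U$ has a definite subsequence.

*Removing an inversion.* Suppose a prefix $U$ is not sorted by $<$. Let $b$ be the $<$-largest vertex that is followed within $U$ by a $<$-smaller one, and let $a$ be its immediate successor. Then $a$ and all predecessors of $b$ are $<$-smaller than $b$. Exchanging $a$ and $b$ therefore gives a valid order $\prec'$ with one inversion fewer.

The pair is not joined by a circle edge, and validity of $\prec$ excludes $a\to b$ in $\mathcal P$. Hence $H_\prec=H_{\prec'}$ unless $\mathcal P$ has $a\circ\!\!\to b$. In that case the graphs differ only in this edge, which is $a\to b$ in $H_{\prec'}$ and $a\leftrightarrow b$ in $H_\prec$.

*Claim 1.* With no inversions, $H_\prec=L$. Otherwise remove an inversion from $U=V$. If the two graphs differ, we apply Lemma A.1 to $H_{\prec'}$. The vertices $a,b$ are consecutive, so there is no other directed path between them.

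Suppose $c\ast\!\!\to a$ in $H_{\prec'}$, with $c,b$ nonadjacent. By (F4a), the mark at $a$ on this edge is a circle in $\mathcal P$, so $c$ precedes $a$. Then both $c$ and $b$ precede $a$ in $\prec$, contradicting validity. This proves (α). Condition (β) is Claim 2 for $\prec'$, applied to the prefix of predecessors of $a$.

*Claim 2.* Write the path as $v_0,\dots,v_{k+1}$. Suppose first that $U$ is sorted by $<$. Its bidirected edges are then those of $L$, which are invariant. The arrowheads at $v_1$ and $v_k$ on the end edges lie at earlier ends, so they are invariant too.

Otherwise remove an inversion inside $U$. If the path survives in $H_{\prec'}$, induction applies. If not, reverse the indexing if needed so that $v_i=a$ and $v_{i+1}=b$. Let $j<i$ be largest such that $v_j$ is not a parent of $b$. It exists because $v_0\notin U$.

If $v_j,b$ were nonadjacent, $(v_j,\dots,v_i,b)$ would be an unshielded triple or a discriminating path in both members, with different status at $a$. This contradicts (F1). The edge $b\to v_j$ is impossible, since $v_j\leftrightarrow v_{j+1}\to b$ in $H_{\prec'}$. Therefore $v_j\leftrightarrow b$. This shortcut gives a bidirected path of $H_{\prec'}$ with $b$ in its interior, and induction applies. ∎

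### A.3 Schedules

**Proof of Lemma 5.2.** (a) Put $A=\mathcal C\cup\mathrm{An}(Y)$. Since $T$ is closed under descendants, the MAG of $G$ has a topological order that begins with $A$ arranged as in (S1). This order is valid by Lemma 5.1.

By Proposition 5.1, no mediator has a spouse in $A$ in the MAG, because such a spouse would be its ancestor. The same holds for $Y$, by ancestrality and because context variables have no arrowheads. So every edge inside $A$ that meets $T$ is directed forward. This gives (S2) and (S4). Directed paths to $Y$ give (S3).

By Proposition 5.1 again, each $x\in X$ is the last vertex of its district. Integrating it out in (F6) removes exactly its own factor, which gives (2).

(b) Extend $\sigma$ to a valid order, and let $H_\sigma$ be the associated member. Obtain $G_\sigma$ by replacing each bidirected edge with its own latent common parent.

Context variables are pairwise nonadjacent and have no invariant arrowheads. They come first, so they are roots of $G_\sigma$, and $T$ is the set of proper descendants of $R$. By (S2), no vertex of $A\cap T$ has a spouse in the ancestral set $A$. Proposition 5.1 now gives Assumption 5.1, and (F6) gives (2). The statements in $\mathcal K$ hold by (S2) and (S4).

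Finally, take an uncovered p.d. subsequence of the path in (S3). In $H_\sigma$ it starts with an edge out of $M$ and has no collider, so it is directed. Thus each $M\in\mathbf M$ is a mediator. ∎

*A childless outcome.* Suppose $Y$ is childless in some member, and let $b$ be its earliest child in $H_\sigma$. The tail of $Y\to b$ is not invariant. By (F1), every other neighbor of $Y$ is adjacent to $b$. Lemma A.1 therefore allows us to make this edge bidirected. Repeating this makes $Y$ childless. The set $A$ stays ancestral and its edges do not change, so the resulting graph can replace $G_\sigma$ in every argument below.

**Lemma A.2.** *(a) The restriction of a schedule on $A$ to an initial set $A'$ with $A_0\subseteq A'\subseteq A$ is a schedule. (b) An ordering of $A_0$ is a schedule exactly when each vertex is eligible in the prefix that it ends. (c) A vertex eligible in $U$ is eligible in every subset of $U$ that contains it.*

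*Proof.* For (a), re-sorting gives validity, and (S1), (S2) and (S4) are inherited. For (S3), choose the path uncovered. It has no collider in any member, so its vertices are ancestors of its ends. Since $A'$ is ancestral in some member and contains both ends, it contains the path.

On $A_0$, conditions (S1), (S2) and (S4) only prescribe the order of certain pairs. Parts (b) and (c) then follow from the definitions. ∎

**Proof of Proposition 6.1.** Deleting a removable vertex from an initial set leaves an initial set: move that vertex to the end of the prefix. If the current set strictly contains $A_0$, both are prefixes of one valid order, so another deletion is possible. Step 1 therefore ends at $A_0$.

If any schedule exists, one exists on $A_0$ by Lemma A.2(a). The last vertex of a nonempty $U\subseteq A_0$ in that schedule is eligible in $U$. So Step 2 succeeds exactly when a schedule exists.

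When $x$ is the only eligible vertex of $U$, it is last among $U$ in every schedule. Thus $U\setminus\{x\}\subseteq B_x$, and the schedule produced in Step 3 shows equality. Step 4 tests Definition 5.4 directly. ∎

### A.4 Proof of Lemma 5.3

A *move* joins two schedules that differ by deleting one vertex or by exchanging two consecutive vertices.

*Any two schedules are connected by moves.* By Lemma A.2(a) and the proof of Proposition 6.1, deletions reduce each of them to $A_0$. For distinct schedules $\sigma,\sigma'$ on $A_0$, take the last position at which they differ. Let $v$ be the vertex that $\sigma'$ places there, and move $v$ to that position in $\sigma$, one exchange at a time. The predecessors of $v$ stay within its predecessors in $\sigma'$, and no other vertex gains a predecessor. By Lemma A.2(b,c), every intermediate sequence is a schedule. The common suffix grows, so the process ends.

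*The effect of a move.* Exchanging two vertices of $X$, or two vertices outside $X$, does not change the integrand of (2). View any other exchange as starting from the schedule $\sigma$ in which the vertex $w\notin X$ comes first. View a deletion from $\sigma$ as moving $w$ to the right, one place at a time, until it follows $Y$ and integrates out.

In both cases, only a *pass* of $w$ over some $x\in X$ can matter. With $Z=\mathrm{pre}_\sigma(x)\setminus\{w\}$, the pass replaces $p(w\mid Z)$ by $p(w\mid Z,x)$ and changes no other factor. The vertex $x$ and all later vertices lie in $T$ and have no spouse in $A$. The Markov property of $H_\sigma$ gives

$$
p(u\mid\mathrm{pre}_\sigma(u))=p(u\mid\mathrm{Pa}(u))\qquad\text{for } u=x \text{ and all } u \text{ listed after } x. \tag{4}
$$

Call the pass *harmful* if $H_\sigma$ has the edge $w\to x$ and a directed path from $w$ to $Y$ that avoids $X$ and whose other vertices come after $x$.

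*Other passes preserve (2).* If $w$ is not a parent of $x$, then (4) gives $w\perp x\mid Z$, and the two factors agree. Otherwise, let $D$ be the set of vertices after $x$ that have a directed path to $Y$ avoiding $X$. The remaining vertices after $x$ and outside $X$ are not parents of $D$. By (4), they integrate out in reverse order. Since the pass is not harmful, $w$ is not a parent of $D$ either. It now occurs only in its own factor, which integrates to one in both versions.

Finally, a harmful pass makes $(x,w)$ pivotal. One of the two schedules lists $w$ before $x$ and the other does not, so $w\notin B_x$. The other vertices of the path follow $x$ in $\sigma$, so they also lie outside $B_x$. Without pivotal pairs, all moves therefore preserve (2). ∎

### A.5 Proof of Lemma 5.4

At a Gaussian law with covariance $\Sigma\in\mathcal N$, the density $\Phi_\sigma(\cdot\mid\mathbf x,0)$ is Gaussian. Let $\tau_\sigma(\Sigma)$ be the vector of slopes of its mean in $\mathbf x$. Let $s_\sigma(\Sigma)$ be the variance of $Y$ after averaging over $\mathbf x\sim p(\mathbf x\mid R=1)$. Both are rational functions of $\Sigma$.

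**Lemma A.3.** *Choose a pivotal pair $(x,w)$ and a path as in Definition 5.4, with the path as short as possible. If a schedule $\sigma_1$ lists $w$ before $x$ and a schedule $\sigma_2$ does not, then $\tau_{\sigma_1}\ne\tau_{\sigma_2}$ somewhere on $\mathcal N$.*

*Proof.* Write the path as $w=u_0,\dots,u_m=Y$. It is uncovered by (F4c), so it has no collider in any member.

We claim that $\sigma_2$ lists none of its vertices before $x$. Otherwise let $u_j$, $j\ge1$, be the first such vertex. In the valid order extending $\sigma_2$, the vertices $u_0,\dots,u_{j-1}$ follow both $x$ and $u_j$. So the edge between $u_j$ and $u_{j-1}$ points into $u_{j-1}$ in $H_{\sigma_2}$. As there are no colliders, the edge between $u_{i+1}$ and $u_i$ points into $u_i$ for every $i<j$.

If such a $u_i$ is adjacent to $x$, then $(x,u_i,u_{i+1})$ is a collider. Its second arrowhead is not invariant, so $u_{i+1}$ is adjacent to $x$. By induction $u_j$ is adjacent to $x$. Then $(x,u_j)$ is pivotal with a shorter path, which proves the claim.

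In $H_{\sigma_1}$ we have $w\to x$, so the path $x,u_0,\dots,u_m$ has no collider. Give its edges small positive parameters and set all other edge parameters to zero. Then $\mathrm{Cov}(x,Y)\ne0$. The variable $x$ affects nothing, so $\tau_{\sigma_1}=0$ by Lemma 5.2(b).

Variables off the path are independent of everything else. On the path, $x$ is the only vertex of $X$ and comes first in $\sigma_2$. Hence $\Phi_{\sigma_2}=p(y\mid x)$, whose slope is nonzero. ∎

Different slopes need not give different values of $\delta_X$ when $|X|>1$, since the policy averages over $\mathbf x$. The next lemma handles this using the fact that each vertex of $X$ is a mediator.

**Lemma A.4.** *If a move from $\sigma$ to $\sigma'$ contains a harmful pass, then $s_\sigma\ne s_{\sigma'}$ somewhere on $\mathcal N$.*

*Proof.* Let $w$ pass over $x$. In $H_\sigma$, put positive coefficients on $w\to x$, on the path that makes the pass harmful, and on a directed path from $x$ to $Y$. Set all other coefficients to zero, and take $\Omega=I$.

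No other vertex of $X$ has a nonzero coefficient on $w$. By (4), all other passes preserve (2) at this law. Also $R$ is isolated, so the policy gives $X$ its observational law. Both before and after the pass, the factors following $x$ give

$$
Y=aw+\ell(X)+\xi .
$$

Here $a>0$, and $\xi$ is independent noise with the same law in both cases. The linear form $\ell$ has nonnegative coefficients, with a positive one at the last vertex of $X$ on the chosen path from $x$. All covariances are nonnegative, and that vertex is positively correlated with $x$. Thus $\mathrm{Cov}(x,\ell(X))>0$.

Before the pass, $w$ is drawn from $p(w)$, independently of $X$. After the pass, it is drawn from $p(w\mid x)$, whose mean is $\gamma x$ with $\gamma>0$. Its variance is unchanged. Therefore

$$
s_{\sigma'}-s_\sigma=2a\gamma\,\mathrm{Cov}(x,\ell(X))>0. \qquad ∎
$$

We next make these witnesses faithful and the exposure binary. For $\Sigma\in\mathcal N$, let $P_\Sigma$ be the law with $R\sim\mathrm{Bernoulli}(1/2)$ and with the same conditional law $N(R\mu,S)$ of the other variables as under $N(0,\Sigma)$. The quantities $\tau_\sigma$ and $s_\sigma$ are the same under both laws.

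**Lemma A.5.** *Fix finitely many schedules and finitely many rational functions, none identically zero on $\mathcal N$. There is $\Sigma\in\mathcal N$ at which all these functions are nonzero, such that $P_\Sigma$ satisfies Assumption 5.2 and is induced by a linear SCM on each $G_\sigma$.*

*Proof.* By (F5), $\mathcal N$ has a rational parametrization by an open Euclidean set containing $(\Lambda,\Omega)=(0,I)$. Add to the given functions all partial covariances not forced to vanish. Their zero sets have measure zero in the parameter space. We may thus choose a faithful $\Sigma$, arbitrarily close to $I$, at which none vanishes.

In any member, $\Lambda$ consists of regression coefficients on parents, and $\Omega=(I-\Lambda)\Sigma(I-\Lambda)^\top$. Both are continuous in $\Sigma$. So $\Omega$ is strictly diagonally dominant for every $H_\sigma$ under consideration. It is realized by independent noise together with one latent variable for each bidirected edge, having variance $|\Omega_{ab}|$ and loadings $\pm1$. Replacing the root $R$ by a Bernoulli variable gives $P_\Sigma$.

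For faithfulness, take $U\subseteq V\setminus\{R\}$, and put $K=(S_{UU})^{-1}$ and $\alpha=K\mu_U$. For suitable constants,

$$
\log p(u,r)=-\tfrac12u^\top Ku+r\alpha^\top u+c_r,\qquad
\log p(u)=-\tfrac12u^\top Ku+\log\big(e^{c_0}+e^{\alpha^\top u+c_1}\big).
$$

Mixed derivatives, and the difference in $r$, give the following for $a,b\in U$:

$$
\begin{aligned}
a\perp b\mid (U\setminus\{a,b\})\cup\{R\}&\iff K_{ab}=0,\\
a\perp R\mid U\setminus\{a\}&\iff \alpha_a=0,\\
a\perp b\mid U\setminus\{a,b\}&\iff K_{ab}=\alpha_a\alpha_b=0.
\end{aligned}\tag{5}
$$

Each condition implies the same independence under $N(0,\Sigma)$. For the third, note that $(\Sigma_{UU})^{-1}$ differs from $K$ by a multiple of $\alpha\alpha^\top$. Hence $P_\Sigma$ is faithful. ∎

**Proof of Lemma 5.4.** By Lemma A.3, two schedules give different formulas at some Gaussian law. By Appendix A.4, some move contains a harmful pass. Lemmas A.4 and A.5 then give two compatible models with the same faithful observed law, in which $Y$ has different Gaussian laws under the policy.

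Choose a smooth, compactly supported $g$ whose means under these two laws differ. For a suitable small $\epsilon$, the map $\varphi(y)=y+\epsilon g(y)$ is an increasing diffeomorphism whose means also differ. Replace $Y$ by $\varphi(Y)$ in both models. This preserves the graphs, Assumption 5.2 and the equality of the observed laws. The two values of $\delta_X$ now differ. ∎

*Faithfulness in Example 4.1.* No inverse of a principal submatrix of $S$ has a zero entry. For $U=\{O,M\}$, $\{O,Y\}$, $\{M,Y\}$ and $\{O,M,Y\}$, the vector $\alpha$ is proportional to $(-1,3)$, $(-1,1)$, $(3,2)$ and $(-9,6,7)$, respectively. Among singletons it vanishes only for $\{O\}$. By (5), the only independence is $R\perp O$. Faithfulness can be extended to the latent variables by a small generic perturbation of Model I, with Model II recomputed by regression.

### A.6 Proofs of Theorem 5.1 and Corollary 6.1

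**Proof of Theorem 5.1.** Lemmas 5.2 and 5.3 show that statement 3 implies statement 2 and the formula. Equation (1) shows that 2 implies 1, and Lemma 5.4 shows that 1 implies 3. The running time was established in Section 6.

Now let $X=\{M\}$. A set that is admissible in all compatible graphs identifies $\delta_M$ by adjustment. Conversely, suppose there is no pivotal pair, and let $G$ be compatible. The set $B_M$ precedes $M$ in the schedule of $G$, so it contains no descendant of $M$.

For the schedule with $\mathrm{pre}(M)=B_M$, formula (2) is adjustment for $B_M$. Lemmas 5.2 and 5.3 use neither faithfulness of the law nor the fact that $R$ is binary. This adjustment is therefore correct in every nondegenerate linear Gaussian SCM on $G$.

Suppose $B_M$ left a back-door path open. Set the coefficients of the edges out of $M$ to zero, and choose the others generically. Then $M$ has no effect on $Y$, while their partial correlation given $B_M$ is nonzero. This contradicts the correctness of the adjustment, so $B_M$ is admissible. ∎

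**Proof of Corollary 6.1.** If there is no pivotal pair, output any schedule. Otherwise choose $(x,w)$ as in Lemma A.3 and recurse twice, adding to $\mathcal K$ the statement that $w$ is, or is not, a cause of $x$. The two branches partition the current schedules, and both are nonempty.

By Lemmas 5.2 and 5.3, the outputs cover every compatible model. Any two outputs have different slope functions, by Lemma A.3 applied where their branches separate. Lemma A.5 realizes all of them, with distinct slopes, at one observed law.

No pair is chosen twice along a branch, so the depth is at most $|X|n$. Each call costs $O(|X|n^4)$ and every leaf produces an output. A depth-first traversal gives the stated delay. ∎
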